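# Two Arms Suffice: A Sub-sampled Tournament for Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit strategy designed for two arms can be run on $K$ arms through a knockout tournament, but its guarantees do not come along. We introduce a tournament that does preserve them. Each match is played on a random sub-sample of the rounds, and the winner of the final is fed back as the opponent in every opening match. If a two-armed strategy has regret $O(n^\alpha)$ against adaptive environments, with $\alpha<1$, then the tournament has regret $O(K^{1-\alpha}T^\alpha)$. No logarithmic factor is lost, so two-armed Exp3 already yields the minimax rate $\sqrt{KT}$. The same algorithm transfers gap-dependent bounds with almost the same leading constant. It also transfers small-loss bounds, which gives regret $O(\sqrt{KL_\star}+K)$. It treats the strategy as a black box, needs no horizon, and costs $O(\log K)$ operations per round. Two variants cover strategies that, like BESA, are meant for i.i.d. rewards only.

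**Keywords:** Multi-armed Bandits, Sub-sampling, Tournaments, Reductions.

## 1 Introduction

A learner facing $K$ arms must divide its pulls between those that look best and those it knows least about. At each round $t$ it pulls an arm $a_t$ and sees the reward of that arm alone. If $\mu_{t,a}$ is the mean reward of arm $a$ at round $t$, the regret against an arm $\star$ is

$$\mathfrak R_T=\mathbb E\Big[\sum_{t=1}^T(\mu_{t,\star}-\mu_{t,a_t})\Big].\tag{1}$$

New ideas for this problem are often worked out for two arms first, and the passage to $K$ arms then needs its own design and proof. This paper asks whether that passage can be made once, for all strategies, with the optimal dependence on $K$.

**Previous Work.** Baransi, Maillard and Mannor [6] introduced **BESA**, which compares two arms on sub-samples of equal size. They extend it to $K$ arms by a knockout tournament, analyse only the two-armed case, and name adversarial bandits as a direction for future work. Later sub-sampling algorithms [11, 7] replace the tournament by duels against a leader, with analyses specific to the duel.

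The closest general result is due to Ramdas [19]. For a known class of i.i.d. rewards, he shows that the asymptotic Burnetas–Katehakis bound is attainable exactly when a suitable two-arm e-process exists. Attainability therefore does not depend on $K$. This does not transfer finite-time or adversarial guarantees.

Stacking bandit algorithms is known to be delicate, because a child that its parent neglects stops learning. Forced exploration gives $T^{2/3}$ rates [18]. Corralling [1] recovers $\sqrt T$, but it needs a multi-armed master and base algorithms that are stable under importance weighting. The black-box reduction of [12] also starts from a $K$-armed algorithm. The offset tree [8] reduces $K$ actions to binary decisions, for offline learning. Finally, the adversarial minimax rate is $\sqrt{KT}$ [5, 4], and the factor $\sqrt{\log K}$ in the bound for Exp3 was removed in [4] by a new $K$-dimensional potential.

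**Contribution.** Section 2 introduces **SLOT** (**S**ub-sampled **LO**oped **T**ournament). To our knowledge, it is the first black-box reduction from $K$ arms to two that preserves the minimax rate against an adversary. Section 3 applies it in four scenarios, and Section 4 explains the mechanism. Section 5 proves the main result, Theorem 1, which turns a two-armed regret bound $\rho(n)$ into $O(K\rho(T/K))$ and also transfers gap-dependent and small-loss bounds. Theorems 2 and 3 treat strategies with i.i.d. guarantees only.

**Setup and Notations.** Let $K\ge2$, and let $\mathcal D$ be a set of distributions on $\mathbb R$ whose means lie in a bounded interval. Before round $t$, a *$\mathcal D$-environment* selects laws $\nu_{t,a}\in\mathcal D$ with means $\mu_{t,a}$. It may randomise, and it may use everything that happened in earlier rounds. The learner then chooses $a_t$ with fresh randomness and observes $X_t\sim\nu_{t,a_t}$. We write $N_a$ for the number of pulls of $a$ up to time $T$.

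The adversarial problem is the case where $\mathcal D$ contains all laws on $[0,1]$. The i.i.d. problem is the case $\nu_{t,a}=\nu_a$. There we take $\star$ optimal, and set $\Delta_a=\mu_\star-\mu_a$ and $\Delta_{\min}=\min_{a\ne\star}\Delta_a$.

The arms of a two-armed game are called *options* $0$ and $1$. A *strategy* $\mathsf S$ is a measurable map from histories of (option, reward) pairs to the probability of playing option $1$. In a two-armed game, the environment may also decide before each round to stop. The length $\tau$ is always bounded, and $\tau^i$ counts the plays of option $i$. Regret against an option is defined as in (1), with the sum running to $\tau$.

## 2 The SLOT Algorithm

Build a binary tree by splitting each set of $k\ge2$ arms into sets of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Let $o$ be the root, $v_a$ the leaf of arm $a$, and $k_v$ the number of arms under node $v$. Every node, leaves included, has two *entrants* $v^0$ and $v^1$:

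- The entrants of an internal node are its children.
- The entrants of the leaf $v_a$ are the root, $v_a^0=o$, and the arm itself, $v_a^1=a$.

Fix $\gamma\in(0,1/4]$, by default $1/4$, and put $\bar K=K/\gamma$. Each internal node has probability $\pi_v=\sqrt{k_v}/\bar K$, and the leaves share the remaining mass equally. Lemma 1 checks that this is possible.

Each node keeps its own history. Let $q_v$ be the value of $\mathsf S$ on that history. We want distributions $w_v$ on the arms, the laws of the "winners", such that

$$w_a=\delta_a\ \text{ for every arm},\qquad w_v=(1-q_v)\,w_{v^0}+q_v\,w_{v^1}\ \text{ for every node}.\tag{2}$$

This system is circular, but it has an explicit solution. Put $m_{v_a}=q_{v_a}\delta_a$ at the leaves and $m_v=(1-q_v)m_{v^0}+q_vm_{v^1}$ at internal nodes. Let $s_v$ be the total mass of $m_v$, and set

$$w_o=m_o/s_o\quad(w_o=\delta_1\text{ if }s_o=0),\qquad w_v=m_v+(1-s_v)\,w_o .\tag{3}$$

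The two formulas agree at $v=o$, and substitution gives (2).

> **Algorithm 1.** SLOT($\mathsf S$) at round $t$
>
> 1. Draw a node $V_t\sim\pi$, and write $v=V_t$.
> 2. Draw independently $A_t^0\sim w_{v^0}$ and $A_t^1\sim w_{v^1}$.
> 3. Draw $I_t\sim\mathrm{Bernoulli}(q_v)$, pull $a_t=A_t^{I_t}$, and observe $X_t$.
> 4. If $A_t^0\ne A_t^1$, append $(I_t,X_t)$ to the history of $v$. Such a round is a *match at $v$*.

**SLOT, BESA and Fixed Points.** The bracket is that of [6]. Here, however, it is the rounds that are sub-sampled, at rates independent of the data. Coupling several learners through a fixed point is an idea from the literature on internal regret [9].

**Two Variants for I.I.D. Rewards.** In SLOT, the arms offered to a node change from match to match. A strategy such as BESA expects them to stay fixed, and the following variants ensure this.

*Seasons.* In season $j=0,1,\dots$, visit the nodes from the leaves upwards. At node $v$, run a fresh copy of $\mathsf S$ for $2^j\lceil\sqrt{k_v}\rceil$ rounds on the winners of its two entrants. The winner of $v$ is the arm pulled at a uniformly random round of this run. A leaf opposes its own arm to the root's winner from the previous season (arm 1 in season 0). Knockouts with lengthening matches appear in [14], and opponents drawn from the previous epoch appear in [2].

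*Lottery.* Keep one copy of $\mathsf S$ for each pair of arms, and let all copies share the observed rewards. Before each round, advance every copy through the rewards of its two arms until it requests one that has not been observed yet. Write $a\to b$ if the copy for $\{a,b\}$ is waiting for arm $a$. Let $M_{ab}=1$ if $a\to b$, $M_{ab}=-1$ if $b\to a$, and $M_{aa}=0$. Pull an arm drawn from a distribution $p$ such that

$$\textstyle\sum_a p_aM_{ab}\ge0\quad\text{for all }b.\tag{4}$$

Such a $p$ exists by the minimax theorem, since $M$ is antisymmetric. It is known as a maximal lottery [15] or von Neumann winner [13].

## 3 Four Scenarios

The following statements are consequences of Section 5; we report no simulations. We take $\gamma=1/4$, and in the first three scenarios the rewards lie in $[0,1]$.

### 3.1 Scenario 1: Adversarial Rewards

Anytime Exp3 on two options has regret at most $2\sqrt{2n\log2}\le2.4\sqrt n$ against adaptive environments [10, Theorem 3.1]. Theorem 1(a) gives

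$$\mathfrak R_T\le96\sqrt{KT}\qquad\text{for all }K\text{ and }T.$$

This matches the lower bound of order $\sqrt{KT}$ for $T\ge K$ [5]. The minimax rate thus follows from two-armed exponential weights alone.

### 3.2 Scenario 2: Best of Both Worlds

Take for $\mathsf S$ the two-armed Tsallis-INF strategy [20], described in the appendix. SLOT then has regret $O(\sqrt{KT})$ in every environment. On i.i.d. instances with a unique best arm, it also has regret

$$O\Big(\sum_{a\ne\star}\frac{\log T}{\Delta_a}+\frac{K^2}{\Delta_{\min}}\Big).$$

A round costs $O(\log K)$ operations, whereas the usual implementation of $K$-armed Tsallis-INF renormalises all $K$ weights.

### 3.3 Scenario 3: Small Losses

Let $L_\star=\mathbb E\sum_{t\le T}(1-\mu_{t,\star})$. With the clipped exponential weights of [3] on two options, also described in the appendix, Theorem 1(c) gives

$$\mathfrak R_T=O\big(\sqrt{KL_\star}+K\big)$$

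without knowledge of $T$ or $L_\star$. The order $\sqrt{KL_\star}$ cannot be improved [17]. The small-loss bounds of [3, 16] carry additional logarithmic factors.

### 3.4 Scenario 4: BESA and Other I.I.D. Strategies

Suppose that a strategy, run on the pair $\{a,\star\}$, pulls $a$ at most $f_a(T)$ times in expectation. By Theorem 3, the lottery variant makes at most $2\sum_{a\ne\star}f_a(T)$ expected pulls of arms other than $\star$. Any finite-time bound for two-armed BESA therefore extends to $K$ arms under the same assumptions on the rewards. Theorem 2 does the same for polynomial worst-case bounds.

## 4 Intuition and Properties

### 4.1 Why Does It Work?

A tree of bandit strategies faces two opposite dangers. If a node learns only when its parent selects it, it may starve. If it is played at a fixed rate, then a node with only bad arms beneath it causes linear regret.

SLOT uses fixed rates. The rounds given to $v$ are then an unbiased sub-sample of all rounds. A regret of $\rho(\pi_vT)$ on that sub-sample means that, over *all* rounds, $v$ trails either entrant by at most $\rho(\pi_vT)/\pi_v$.

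The loop removes the second danger. Every leaf can defer to the champion, so every node is nearly as good as the root, and the root is nearly as good as $\star$. The losses add up along two branches of the tree. Higher nodes are fewer and can be sampled more often, so these losses decay geometrically and the depth $\log K$ leaves no trace.

### 4.2 Properties of the Algorithm

**Simplicity.** SLOT computes no estimate and no importance weight. Each reward is passed unchanged to at most one copy of $\mathsf S$.

**Flexibility.** SLOT does not depend on $\mathcal D$, on $T$, or on the bound satisfied by $\mathsf S$. If $\mathsf S$ has guarantees on several classes, they all transfer at once. If $\mathsf S$ is invariant under rescaling of the rewards, so is SLOT.

**Efficiency.** It is enough to store $q_v$ and $s_v$. A match changes one $q_v$, and hence $s$ only at $v$ and its ancestors. To sample from $m_v/s_v$, descend the tree, moving to $v^1$ with probability $q_vs_{v^1}/s_v$. By (3), a round costs $O(\log K)$ operations and at most one call to $\mathsf S$.

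## 5 Regret Upper-Bounds

**Definition 1.** *We consider three properties of $\mathsf S$. Each must hold in all two-armed $\mathcal D$-environments and against both options $i$.*

- **(W)** *In a game of fixed length $n$, the regret is at most $\rho(n)$. Here $\rho\ge0$ is concave on $[0,\infty)$, and $\rho(x)/x^\alpha$ is non-increasing for some $\alpha\in[0,1)$.*
- **(G)** *In a game of length $\tau\le n$, the regret against $i$ is at most both $c\sqrt{\mathbb E\tau}$ and $\sqrt{b\log(en)\,\mathbb E\tau^{1-i}}$.*
- **(L)** *Rewards lie in $[0,1]$, and the regret is at most $c\sqrt{1+\mathbb E\sum_{s\le\tau}(1-X_s)}$.*

Property (G) is the usual self-bounding form of a best-of-both-worlds guarantee. It implies (W) with $\rho(n)=c\sqrt n$, and regret at most $b\log(en)/\Delta$ on an i.i.d. pair with gap $\Delta$.

**Theorem 1.** *For every $\mathcal D$-environment, every arm $\star$ and every $T\ge1$, SLOT($\mathsf S$) satisfies the following.*

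*(a) Under (W),*
$$\mathfrak R_T\le\frac{10}{1-\alpha}\,\bar K\,\rho\big(T/\bar K\big).$$

*(b) Under (G), with $\kappa=(1+\gamma)/(1-3\gamma)$,*
$$\mathfrak R_T\le\kappa\sum_{a\ne\star}\sqrt{b\log(eT)\,\mathbb EN_a}+29c\bar K\sqrt{\textstyle\sum_{a\ne\star}\mathbb EN_a}\,.$$
*In particular, on an i.i.d. instance with a unique best arm,*
$$\mathfrak R_T\le\Bigg(\kappa\sqrt{\sum_{a\ne\star}\frac{b\log(eT)}{\Delta_a}}+\frac{29c\bar K}{\sqrt{\Delta_{\min}}}\Bigg)^2.$$

*(c) Under (L),*
$$\mathfrak R_T\le40c\sqrt{\bar KL_\star}+(20c+400c^2)\bar K.$$

*Remark 1.* By Scenario 1, no reduction can improve the order $K\rho(T/K)$ in general.

*Remark 2.* The coefficient of $\log T$ in (b) is $\kappa^2$ times the sum of the two-armed coefficients $b/\Delta_a$, and $\kappa\to1$ as $\gamma\to0$.

The next two results concern a fixed i.i.d. instance and assume nothing about $\mathsf S$ elsewhere. Let $R_n(a,b)$ be the regret of $\mathsf S$ after $n$ rounds on the ordered pair $(\nu_a,\nu_b)$.

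**Theorem 2.** *Let $0<\alpha<1$, and suppose that $R_n(a,b)\le cn^\alpha$ for all $a,b,n$. Then the seasons variant satisfies*
$$\mathfrak R_T\le\frac{150\,c}{\alpha(1-\alpha)}\,K^{1-\alpha}T^\alpha .$$

**Theorem 3.** *In the lottery variant, order each pair by index. Let $J_{ab}$ be the number of pulls of $a$ when the copy for $\{a,b\}$ runs alone for $T$ rounds. Then*
$$\sum_{a\ne\star}\mathbb EN_a\le2\sum_{a\ne\star}\mathbb EJ_{a\star}\qquad\text{and}\qquad\mathfrak R_T\le2\sum_{a<b}R_T(a,b).$$

### 5.1 Two Lemmas

A *branch* is the set of nodes on a path from the root to a leaf.

**Lemma 1 (Weights).** *Every leaf has $\pi_v\ge(1-3\gamma)/K$, and every node has $\pi_v\ge\sqrt{k_v}/\bar K$. For every branch $B$ and every $s\in(0,1]$,*

$$\sum_{v\in B}k_v^{-s/2}\le1+\frac4s,\qquad\text{and hence}\qquad\sum_{v\in B}\pi_v^{-s}\le\frac5s\,\bar K^s.\tag{5}$$

*Proof.* Let $Z(k)$ be the sum of $\sqrt{k_v}$ over the internal nodes of a tree with $k$ leaves. Both parts $k_0,k_1$ of a split are at least $k/3$, so $\sqrt{k_0}+\sqrt{k_1}\ge\frac43\sqrt k$. Induction from $Z(1)=0$ gives $Z(k)\le3(k-\sqrt k)$. The internal nodes thus have total mass at most $3\gamma$, and each leaf has mass at least $(1-3\gamma)/K\ge1/\bar K$.

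The parent of a node with $k$ arms has at least $\max(2,2k-1)$ arms. So the node $r\ge1$ steps above a leaf has at least $2^{r-1}+1$ arms. The first sum in (5) is therefore at most $1+(1-2^{-s/2})^{-1}$. We conclude with $1-2^{-x}\ge x/2$ for $x\in[0,1]$. ∎

Write $w_{t,u}$ for the value of $w_u$ at round $t$. For a node or arm $u$, a node $v$ and an option $i$, define

$$G_u=\mathbb E\sum_{t\le T}\langle w_{t,u},\mu_t\rangle,\qquad r_v^i=\mathbb E\sum_{t\le T}\mathbb I\{V_t=v\}\big(\mu_{t,A_t^i}-\mu_{t,a_t}\big).$$

**Lemma 2 (Sub-sampled regret).**

*(i) The matches at $v$ form a game of $\mathsf S$ in a $\mathcal D$-environment. Its length is some $\tau_v\le T$, and its regret against option $i$ is $r_v^i$. They also form such a game conditionally on $(V_1,\dots,V_T)$.*

*(ii) We have $G_{v^i}-G_v=r_v^i/\pi_v$ and $\mathfrak R_T=\sum_v\pi_v(G_\star-G_v)$.*

*Proof.* (i) Consider the two-armed environment that simulates the $K$-armed environment and all of SLOT, except for the draws of $I_t$ in matches at $v$. At each such match it offers the laws $\nu_{t,A_t^0}$ and $\nu_{t,A_t^1}$. It stops when round $T$ is over.

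These laws belong to $\mathcal D$ and are chosen before $I_t$. The option $I_t$ is drawn afresh from $\mathsf S$ applied to the history of this game. Rounds with $A_t^0=A_t^1$ contribute zero to $r_v^i$. Finally, the $V_t$ are independent of all other sources of randomness, so conditioning on them only replaces them by constants in the simulation.

(ii) Condition on the past and on the laws chosen for round $t$. Then $V_t=v$ with probability $\pi_v$. Given also $V_t=v$, the arm $A_t^i$ has law $w_{t,v^i}$, and $a_t$ has law $w_{t,v}$ by (2). Both identities follow by taking expectations and summing over $t$. ∎

Now fix a node $v$ and an arm $a$ under it. Walk down from $v$ to $v_a$, jump to the root, walk down to $v_\star$, and step to the arm $\star$. Each step goes from a node $u$ to one of its entrants $u^i$. Lemma 2(ii) telescopes to

$$G_\star-G_v=\sum_{\text{steps }u\to u^i}\frac{r_u^i}{\pi_u}.\tag{6}$$

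The nodes in this sum, counted with multiplicity, are covered by two branches.

### 5.2 Proof of Theorem 1

**(a)** Condition on $(V_1,\dots,V_T)$, and let $n_u$ be the number of rounds with $V_t=u$. Since $\tau_u\le n_u$, we can extend the game at $u$ to exactly $n_u$ rounds by offering the same law for both options. This adds no regret. By (W) and Jensen's inequality,

$$r_u^i\le\mathbb E\rho(n_u)\le\rho(\pi_uT)\le(\pi_u\bar K)^\alpha\rho(T/\bar K),$$

where the last step uses $\pi_u\ge1/\bar K$. Insert this in (6) and apply (5) with $s=1-\alpha$ to each of the two branches. We obtain $G_\star-G_v\le\frac{10}{1-\alpha}\bar K\rho(T/\bar K)$ for every node $v$. Averaging over $v\sim\pi$ proves (a).

**(b)** Let $N=\sum_{a\ne\star}\mathbb EN_a$ and $D_u=\mathbb E\sum_{t\le T}(1-w_{t,u}(\star))$. As in Lemma 2(ii), $N=\sum_v\pi_vD_v$. Hence $D_v\le\bar KN$ for every node $v$, while $D_\star=0$.

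First let $u$ be an internal node or the leaf $v_\star$. Each of its entrants is then a node or the arm $\star$. In a match, at least one of the two arms differs from $\star$, so

$$\mathbb E\tau_u\le\pi_u(D_{u^0}+D_{u^1})\le2\pi_u\bar KN .$$

The first bound in (G) gives $r_u^i/\pi_u\le c\sqrt{2\bar KN/\pi_u}$. By (5) with $s=1/2$, these nodes contribute at most $20\sqrt2\,c\bar K\sqrt N\le29c\bar K\sqrt N$ to (6).

The only other possible term in (6) is $r_{v_a}^0/\pi_{v_a}$, with $a\ne\star$. Option 1 at $v_a$ pulls arm $a$, so the second bound in (G) gives

$$r_{v_a}^0\le h_a:=\sqrt{b\log(eT)\,\mathbb EN_a}.$$

Average (6) over $v\sim\pi$, with $a$ uniform among the $k_v$ arms under $v$. Let $B_a$ be the branch ending at $v_a$. By Lemma 1 with $s=1$, the total coefficient of $h_a$ is

$$\frac1{\pi_{v_a}}\sum_{v\in B_a}\frac{\pi_v}{k_v}=1+\frac1{\pi_{v_a}\bar K}\sum_{v\in B_a\setminus\{v_a\}}k_v^{-1/2}\le1+\frac{4\gamma}{1-3\gamma}=\kappa .$$

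This proves the first bound.

In the i.i.d. case, $\mathfrak R_T=\sum_a\Delta_a\mathbb EN_a$. Thus $N\le\mathfrak R_T/\Delta_{\min}$, and Cauchy–Schwarz gives $\sum_{a\ne\star}\sqrt{\mathbb EN_a}\le\big(\mathfrak R_T\sum_{a\ne\star}\Delta_a^{-1}\big)^{1/2}$. Substituting and solving for $\mathfrak R_T$ proves the second bound.

**(c)** Let $\Lambda=\max_v(T-G_v)$, the maximum being over nodes, and note that $L_\star=T-G_\star$. The expected loss incurred in matches at $u$ is at most $\pi_u(T-G_u)\le\pi_u\Lambda$. By (L),

$$r_u^i/\pi_u\le c/\pi_u+c\sqrt{\Lambda/\pi_u}.$$

Put $x=(\Lambda-L_\star)_+$. Apply (6) at a node attaining $\Lambda$, and then (5) with $s=1$ and $s=1/2$. Since $\Lambda\le L_\star+x$,

$$x\le10c\bar K+20c\sqrt{\bar K\Lambda}\le10c\bar K+20c\sqrt{\bar KL_\star}+\frac x2+200c^2\bar K.$$

Lemma 2(ii) gives $\mathfrak R_T\le x$, and (c) follows. ∎

### 5.3 Proof of Theorem 2

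Let $g_{j,v}$ be the expected gap of the winner of $v$ in season $j$. It is also the expected regret per round during the run at $v$.

Given the two arms $x,y$ of a run of length $n$, its winner has expected gap at most $\min(\Delta_x,\Delta_y)+cn^{\alpha-1}$. By (5), these excess terms sum along any branch to at most

$$e_j=\frac{5c}{1-\alpha}\,2^{j(\alpha-1)}.$$

Following the branch of $\star$ gives $g_{j,o}\le e_j$. For $j\ge1$, following any path from $v$ down to a leaf gives

$$g_{j,v}\le g_{j-1,o}+e_j\le e_{j-1}+e_j\le3e_j.$$

The bound $g_{0,v}\le3e_0$ holds too, because $\Delta_a=R_1(a,\star)+R_1(\star,a)\le2c$ for every $a$. This last inequality also settles the case $T<K$.

Season $j$ lasts $2^jW$ rounds, where $W=\sum_v\lceil\sqrt{k_v}\rceil$. There are $K$ leaves and $K-1$ internal nodes, and $Z(K)\le3K$, so $2K\le W\le5K$. If $T\ge K$ and round $T$ lies in season $J$, it follows that $2^J\le T/K$. Since gaps are non-negative,

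$$\mathfrak R_T\le\sum_{j\le J}5K\,2^j\cdot3e_j\le\frac{75cK}{1-\alpha}\cdot\frac{(T/K)^\alpha}{1-2^{-\alpha}}.$$

We conclude with $1-2^{-\alpha}\ge\alpha/2$. ∎

### 5.4 Proof of Theorem 3

Draw in advance the rewards of every arm and the random numbers of every copy. Each copy then follows the same path as when it runs alone. Before round $t$ it has completed at most $t-1$ steps. Each round with $a_t=a$ and $a\to b$ completes a new step of the copy $\{a,b\}$, in which it pulls $a$. Hence

$$\#\{t\le T:\ a_t=a\text{ and }a\to b\text{ at round }t\}\le J_{ab}.\tag{7}$$

Fix a round and a non-empty set $U$ of arms. Let $Y$ be the set of arms $a\notin U$ such that $a\to b$ for some $b\in U$. We claim that

$$p(U^c)\le2p(Y).\tag{8}$$

Let $y$ be $p$ conditioned on $U$, or any distribution on $U$ if $p(U)=0$. In both cases $\sum_{a,b\in U}p_ay_bM_{ab}=0$. Averaging (4) over $b\sim y$ gives

$$0\le\sum_{a\notin U}p_a\sum_{b\in U}y_bM_{ab}\le p(Y)-p(U^c\setminus Y),$$

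which is (8).

For the first inequality of the theorem, take $U=\{\star\}$, sum over the rounds and use (7). For the second, take $U=\{b:\mu_b>\theta\}$ and integrate (8) over $\theta<\mu_\star$. This yields

$$\sum_ap_a\Delta_a\le2\sum_ap_a\sum_{b:\,a\to b}(\mu_b-\mu_a)_+ .$$

Summing over the rounds and using (7), we get

$$\mathfrak R_T\le2\sum_{a\ne b}(\mu_b-\mu_a)_+\,\mathbb EJ_{ab}=2\sum_{a<b}R_T(a,b).\qquad∎$$

## 6 Discussion and Conclusion

A knockout tournament becomes an order-optimal reduction from $K$ arms to two once its matches are sub-sampled at fixed rates and its champion is returned to the leaves. Worst-case, gap-dependent and small-loss bounds then need to be proved for two arms only.

The results have three limitations. The constants are large, and we have not tuned them. All bounds concern the expected regret (1) against a fixed arm. For strategies with i.i.d. guarantees only, the worst-case and gap-dependent bounds come from different variants, and we do not know whether one anytime reduction achieves both.

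A natural next step is the contextual problem. There the path to the best arm changes with the context, so the sum in (6) no longer telescopes.

## Appendix: Two Strategies for Two Arms

These are the arguments of [20] and [3], specialised to two options. We include them to check that they hold for games of random length. Let $\ell_s=1-X_s$, and let $I_s$ be the option played at step $s$.

**Tsallis-INF satisfies (G) with $c=9$ and $b=36$.** Define

$$\phi(p)=2(\sqrt{p_0}+\sqrt{p_1}-1),\qquad\beta_s=2\sqrt s,\qquad z_{s,j}=\ell_s\Big(\frac{\mathbb I\{I_s=j\}}{p_{s,j}}-1\Big).$$

The strategy plays the distribution $p_s$ that minimises $\langle\sum_{u<s}z_u,p\rangle-\beta_s\phi(p)$. Write $\underline p_s=\min_jp_{s,j}$.

The function $\phi$ vanishes at the point masses, and the Bregman divergence of $-\phi$ is $B(y,p)=\sum_j(\sqrt{y_j}-\sqrt{p_j})^2/\sqrt{p_j}$. Telescoping the optimal values gives the usual pathwise inequality

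$$\sum_{s\le\tau}\langle z_s,p_s-\delta_i\rangle\le\sum_{s\le\tau}\Big[(\beta_s-\beta_{s-1})\phi(p_s)+\max_{y\ge0}\big\{\langle z_s,p_s-y\rangle-\beta_sB(y,p_s)\big\}\Big].$$

The first term in the bracket is at most $4\sqrt{\underline p_s/s}$. Since $z_{s,j}\ge-1$ and $\beta_s\ge2$, the maximum equals

$$\sum_j\frac{p_{s,j}^{3/2}z_{s,j}^2}{\beta_s+\sqrt{p_{s,j}}\,z_{s,j}}\le\frac1{\sqrt s}\sum_jp_{s,j}^{3/2}z_{s,j}^2 .$$

The conditional expectation of $z_{s,j}^2$ is at most $(1-p_{s,j})/p_{s,j}$. So the conditional expectation of the maximum is at most $2\sqrt{\underline p_s/s}$.

The event $\{s\le\tau\}$ is decided before step $s$. The regret is therefore at most $6\,\mathbb E\sum_{s\le\tau}\sqrt{\underline p_s/s}$. The first bound in (G) follows from $\underline p_s\le1/2$ and Jensen's inequality. The second follows from $\underline p_s\le p_{s,1-i}$ and Cauchy–Schwarz.

**Clipped exponential weights satisfy (L) with $c=20$.** Phase $j=1,2,\dots$ starts afresh with $\eta=2^{-j}$. It ends when the loss $L$ incurred during it reaches $4^j$.

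Within a phase, let $\hat L_i$ be the sum of the estimates $\hat\ell_i=\ell\,\mathbb I\{I=i\}/p_i$, taken to be $0$ when $p_i=0$. Let $y$ be the distribution with $y_i\propto e^{-\eta\hat L_i}$. If some $y_i<\eta$, play the other option. Otherwise play according to $p=y$.

The option played satisfies $(1-\eta)p_I\le y_I\le p_I$. The standard inequality for exponential weights with non-negative losses thus gives

$$(1-\eta)L\le\sum\langle y,\hat\ell\rangle\le\min_i\hat L_i+\frac{\log2}\eta+\frac\eta2(\hat L_0+\hat L_1).$$

An estimate $\hat L_i$ grows only when $y_i\ge\eta$, and then by at most $1/\eta$. Hence $|\hat L_0-\hat L_1|\le(1+\log(1/\eta))/\eta\le\eta^{-2}$. Since $L\le4^j+1$, we obtain

$$L-\min_i\hat L_i\le2\eta L+2/\eta\le5\cdot2^j .$$

If $J$ is the last phase and $L_{\rm tot}$ the total loss, then $4^{J-1}\le1+L_{\rm tot}$. The sum of these bounds over the phases is therefore at most $20\sqrt{1+L_{\rm tot}}$. Each $\hat\ell_i$ has conditional expectation at most the mean loss of option $i$, and Jensen's inequality gives (L).

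## References

[1] Agarwal, A., Luo, H., Neyshabur, B., Schapire, R.E.: Corralling a band of bandit algorithms. In: COLT (2017)

[2] Ailon, N., Karnin, Z., Joachims, T.: Reducing dueling bandits to cardinal bandits. In: ICML (2014)

[3] Allenberg, C., Auer, P., Györfi, L., Ottucsák, G.: Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In: ALT (2006)

[4] Audibert, J.-Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: COLT (2009)

[5] Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1), 48–77 (2002)

[6] Baransi, A., Maillard, O.-A., Mannor, S.: Sub-sampling for multi-armed bandits. In: ECML PKDD, LNCS 8724, pp. 115–131 (2014)

[7] Baudry, D., Kaufmann, E., Maillard, O.-A.: Sub-sampling for efficient non-parametric bandit exploration. In: NeurIPS (2020)

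[8] Beygelzimer, A., Langford, J.: The offset tree for learning with partial labels. In: KDD (2009)

[9] Blum, A., Mansour, Y.: From external to internal regret. JMLR 8, 1307–1324 (2007)

[10] Bubeck, S., Cesa-Bianchi, N.: Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn. 5(1), 1–122 (2012)

[11] Chan, H.P.: The multi-armed bandit problem: an efficient nonparametric solution. Ann. Statist. 48(1) (2020)

[12] Dann, C., Wei, C.-Y., Zimmert, J.: A blackbox approach to best of both worlds in bandits and beyond. In: COLT (2023)

[13] Dudík, M., Hofmann, K., Schapire, R.E., Slivkins, A., Zoghi, M.: Contextual dueling bandits. In: COLT (2015)

[14] Falahatgar, M., Orlitsky, A., Pichapati, V., Suresh, A.T.: Maximum selection and ranking under noisy comparisons. In: ICML (2017)

[15] Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons. Rev. Econ. Stud. 51(4), 683–692 (1984)

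[16] Foster, D.J., Li, Z., Lykouris, T., Sridharan, K., Tardos, É.: Learning in games: robustness of fast convergence. In: NIPS (2016)

[17] Gerchinovitz, S., Lattimore, T.: Refined lower bounds for adversarial bandits. In: NIPS (2016)

[18] Maillard, O.-A., Munos, R.: Adaptive bandits: towards the best history-dependent strategy. In: AISTATS (2011)

[19] Ramdas, A.: Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875 (2026)

[20] Zimmert, J., Seldin, Y.: Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR 22(28), 1–49 (2021)
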